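# The Exact Interpolation Threshold of Deep ReLU Networks, and When Gradient Descent Reaches It

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep networks can memorize $N$ separated input-label pairs with $o(N)$ parameters. We determine how many pairs a *given* network can memorize, up to a factor $1+o(1)$ and at every parameter precision, when its widths are comparable and its depth grows sub-polynomially in the width. Each parameter stores the smaller of its own bit length and the logarithm of the number of paths from its layer to the output. Below this threshold every separated dataset is memorized; above it, almost no labeling of any inputs is. For real parameters and equal widths, gradient descent reaches the threshold in polynomially many steps from a designed, data-independent random initialization. It also memorizes with $O(\sqrt N)$ parameters. In contrast, any training rule that is continuous in the data needs $\Omega(Nd_x)$ parameters to fit all separated datasets in dimension $d_x\ge2$.

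## 1 Introduction

The interpolation threshold of a model is the sample size beyond which it can no longer fit arbitrary labels. It marks the peak of the double descent curve (Belkin et al., 2019), and it gives the word "over-parameterized" a precise meaning. For a single neuron, the threshold has been known since Cover (1965): two binary labels per weight.

For deep networks, the parameter count does not determine the threshold. Park et al. (2021) proved that $O(N^{2/3})$ parameters suffice for any $N$ separated inputs, and Vardi et al. (2022) improved this to $\tilde O(\sqrt N)$. These bounds use purpose-built architectures and high-precision weights computed directly from the data. They leave two questions.

First, where is the threshold of a given architecture at a given precision? Park et al. raised this question for real weights and gave sufficient conditions. Second, can gradient descent memorize with far fewer parameters than samples? Vardi et al. posed this as an open problem. We address both.

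### 1.1 Summary of results

We use the separation condition of Park et al. in a normalized form.

**Definition 1.** A set $\mathcal X\subset\mathbb R^{d_x}$ is *$\Delta$-separated*, where $\Delta\ge1$, if it lies in the unit ball and its distinct points are at distance at least $1/\Delta$.

Any set whose largest and smallest distances have ratio at most $\Delta$ takes this form after translation and scaling. Our first result locates the threshold for hidden widths $d_1,\dots,d_L$.

**Theorem 1 (Informal).** *Credit each $B$-bit parameter of layer $\ell$ with $\min\{B,\log_2(d_\ell\cdots d_L)\}$ bits, and let $\Phi$ be the total credit. A wide and deep ReLU network memorizes every separated dataset with at most $(1-o(1))\Phi$ label bits. On any inputs, it memorizes almost no labeling with at least $(1+o(1))\Phi$ bits.*

For width $w$ and $W$ real parameters, the threshold is $(\frac12+o(1))WL\log_2w$ binary labels. For parameters in $\{-1,0,1\}$, it is $(1+o(1))W\log_23$. Our second result shows that training can reach the first of these thresholds.

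**Theorem 2 (Informal).** *There is a data-independent random initialization from which constant-step gradient descent, applied to all parameters, fits any given separated set of $(\frac12-\varepsilon)w^2L^2\log_2w$ binary-labeled pairs. It succeeds with high probability in polynomially many steps.*

At constant width, gradient descent therefore memorizes with $O(d_x+\sqrt N+\log\Delta)$ parameters. The initialization is designed, and we make no claim about standard ones. Our last result explains why it is random.

**Theorem 3 (Informal).** *Fix the initialization and batch order of a gradient method on any smooth model with $o(Nd_x)$ parameters. For any fixed number of steps, some separated dataset has training error at least $\frac12-o(1)$.*

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states and discusses the results. Section 5 builds the network for Theorem 1, and Section 6 concludes. The remaining proofs are in the appendices.

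## 2 Related works

**Sufficient size for memorization.** Yun et al. (2019) and Vershynin (2020) showed that broad families of architectures memorize about as many pairs as they have parameters, up to constant or logarithmic factors. Park et al. (2021) went below linear size. Vardi et al. (2022) obtained trade-offs with depth and with precision that are optimal up to logarithmic factors. For suitable $w$ and $L$, Yang and Yang (2026) achieve $w^2L^2\log w=O(N(\log\Delta+\log C))$ with $C$ classes. For binary labels and polynomial $\Delta$, this is a logarithmic factor from the threshold found here.

At low precision, the closest result is due to Harel et al. (2024). They memorize $N$ Boolean inputs with a purpose-built threshold network having $(1+o(1))N+\mathrm{poly}(d_x)$ binary weights.

**Necessary size for memorization.** The VC-dimension of ReLU networks is $O(W^2)$ (Goldberg and Jerrum, 1995) and $O(WL\log W)$ (Bartlett et al., 2019). The latter paper matches its bound up to constants, for most depths, using a special architecture and special inputs. Our upper bound is an adaptation of their counting argument. The new content of Theorem 1 is that this count is attained to first order, by the given architecture and on all separated inputs. Baldi and Vershynin (2019) gave a capacity formula for threshold networks up to constants. Siegel (2023) showed that exponentially small separation forces $\Omega(N)$ parameters.

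**Memorization by training.** Existing guarantees for gradient descent, such as those of Daniely (2020) and Bombari et al. (2022), use at least order $N$ parameters. Abbe and Sandon (2020) showed that a designed initialization lets stochastic gradient descent emulate other algorithms, with polynomial overhead in size. Theorem 2 uses their idea of emulation, but can afford only a $1+\varepsilon$ overhead. Theorem 3 follows the topological method of DeVore et al. (1989); see Yarotsky (2018) for its consequences in function approximation.

**Techniques.** We borrow bit extraction from Bartlett et al. (1998, 2019), folding from Telgarsky (2016), and random projection from Park et al. Using a weight matrix as a table goes back at least to Yun et al. Hashing labels into small, separately encoded groups is standard in retrieval data structures (Dietzfelbinger and Pagh, 2008).

## 3 Problem setup

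We write $\log$ for the base-2 logarithm, $[n]=\{0,\dots,n-1\}$, and $\sigma(y)=\max\{y,0\}$.

Networks are fully connected, with input dimension $d_0=d_x$, $L$ hidden ReLU layers of widths $d_1,\dots,d_L$, and an affine scalar output. Let $w=\min_{\ell\ge1}d_\ell$. Let $P_\ell=(d_{\ell-1}+1)d_\ell$ count the parameters of layer $\ell$, except that $P_L$ also includes the $d_L+1$ output parameters. The total is $W=\sum_\ell P_\ell$.

For $Q\in\mathbb N$, a *$Q$-network* has all weights and biases in $\{-Q,\dots,Q\}$. For $Q=\infty$, they are arbitrary reals.

**Definition 2.** A $Q$-network of a given architecture *can memorize* pairs $(x_i,y_i)\in\mathbb R^{d_x}\times[C]$ if some admissible choice of parameters gives output $y_i$ on $x_i$ for all $i$.

**Definition 3.** For an integer $h\ge0$, let
$$\Phi_h=\sum_{\ell=h+1}^{L-h}P_\ell\,\min\Big\{\log(2Q+1),\ \sum_{k=\ell}^{L-h}\log d_k\Big\}.$$

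Thus $\Phi_0$ is the total credit of Section 1.1, and $\Phi_h$ ignores $h$ layers at each end.

## 4 Main results

### 4.1 Memorization power of a given network

Part (a) of the following theorem is proved in Section 5, and part (b) in Appendix B.

**Theorem 1.** *For any $\varepsilon\in(0,1)$, $\kappa\ge1$ and $C\ge2$, there exist $h,w_0\in\mathbb N$ and $\delta>0$ with the following property. Take any $Q\in\mathbb N\cup\{\infty\}$, any architecture with $w\ge w_0$, $W\le w^\kappa$ and $L\le w^\delta$, and any $\Delta\le w^\kappa$.*

*(a) If $N\log C\le(1-\varepsilon)\Phi_h$, the $Q$-network can memorize every $\Delta$-separated set of $N$ pairs.*

*(b) If $N\log C\ge(1+\varepsilon)\Phi_0$, then on any $N$ inputs it can memorize at most a fraction $2^{-\varepsilon\Phi_0/2}$ of the labelings.*

**A sharp threshold.** Suppose that $L\to\infty$, $\log L=o(\log w)$, and $d_0,\dots,d_L=O(w)$. Each summand of $\Phi_0$ is then $O(\Phi_0/L)$. In passing to $\Phi_h$, all but $O(\sqrt L)$ summands change by a factor $1-O(h/\sqrt L)$. Hence $\Phi_h=(1-o(1))\Phi_0$, uniformly in $Q$, and the two parts meet at $N\sim\Phi_0/\log C$.

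### 4.2 Memorization by gradient descent

Here labels are $\pm1$, and a network $f$ predicts the sign of $f(x)$. The loss is either $\ln(1+e^{-yf(x)})$ or $\max\{0,1-yf(x)\}$.

An *epoch* partitions the data into batches in any way. For each batch, we subtract $\eta$ times the gradient of its summed loss from all parameters. This covers full-batch gradient descent and shuffled stochastic gradient descent. The next theorem is proved in Appendix C.

**Theorem 2.** *For any $\varepsilon\in(0,\frac12)$ there exists $c$ with the following property. Let all hidden widths equal $w\ge c$, and let $L\ge c(1+\log\Delta/\log w)$. There exist a step size $\eta$, a number $T\le(wL)^c$, and a distribution over initial parameters, all depending only on $\varepsilon,d_x,w,L,\Delta$, such that for every $\Delta$-separated set of*
$$N\le\big(\tfrac12-\varepsilon\big)w^2L^2\log w$$
*pairs, the training error after $T$ epochs is zero with probability at least $1-1/(wL)$.*

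In the sharp regime of Section 4.1, Theorem 1(b) shows that no algorithm can improve the constant $\frac12$. Theorem 2 also allows arbitrarily large depth. With constant $w$, it gives $O(d_x+\sqrt N+\log\Delta)$ parameters, and the order $\sqrt N$ is optimal by Goldberg and Jerrum (1995).

**Necessity of randomness.** In Theorem 2, each dataset is fitted from most initializations. The next theorem, proved in Appendix D, limits what a single initialization can do.

**Theorem 3.** *Let $d_x\ge2$, and let $N\le(\Delta/4)^{d_x}$ be even. Consider any family of binary classifiers indexed by $\mathbb R^W$. Suppose a training rule maps ordered $\Delta$-separated sets of $N$ pairs to $\mathbb R^W$, continuously in the inputs. Then, on some such set, the trained classifier makes at least*
$$\frac N2-\frac W{d_x-1}$$
*training errors.*

The hypothesis holds for any fixed number of gradient steps, with fixed initialization and batches, if the model and the loss are continuously differentiable. The order $Nd_x$ cannot be improved in this generality, since storing the inputs is a continuous rule.

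The trajectories in Theorem 2 stay away from the kink of $\sigma$. That theorem therefore also holds when $\sigma$ is smoothed on a small enough interval. With the logistic loss, Theorems 2 and 3 then apply to the same algorithm.

### 4.3 Discussions on Theorems 1–3

**Precision versus depth.** Take equal widths in the sharp regime, and put $B=\log(2Q+1)$ and $\Lambda=L\log w$. The number of label bits per parameter is asymptotically
$$B-\frac{B^2}{2\Lambda}\quad\text{if }B\le\Lambda,\qquad\qquad\frac\Lambda2\quad\text{if }B\ge\Lambda.$$
At fixed precision, almost every bit of the network is usable, and depth gives no further gain per parameter. Precision beyond $\Lambda$ gives no gain at all.

**Shattering versus memorizing.** Vardi et al. asked whether memorizing all separated sets is harder than shattering one set. In the sharp regime, the two thresholds agree up to $1+o(1)$.

**Limitations.** The matching upper bound needs $\log L=o(\log w)$. The constants are large, so the results are asymptotic. Theorem 2 uses exact arithmetic and a very small step size. Some high precision is unavoidable, since fitting $2^N$ labelings requires at least $N/W$ bits per parameter.

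## 5 Network construction for proof of Theorem 1

### 5.1 Proof outline

To lose only a factor $1-\varepsilon$, the construction must meet two requirements. It cannot spend bits on describing the inputs. Also, almost every layer must serve both as storage and as a decoder for the layers before it.

The network has three parts. A short *head* hashes the input to a key and assigns the key to a *cell* of $b$ bits. The *body* stores all cells in its weights and retrieves the requested one. A short *tail* computes the label from the key and the cell.

A random code meets the first requirement. For the second, note that $\varepsilon d_\ell$ neurons can remove almost $\log d_\ell$ leading bits from a number. The other $(1-\varepsilon)d_\ell$ neurons remain free for storage.

### 5.2 Constructing target network

The four lemmas below are proved in Appendix A.

**Performing arithmetic.** We say that a network computes a map *cleanly* on a set if its parameters are integers and all hidden pre-activations on that set have absolute value at least 1.

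A *threshold circuit* has Boolean inputs and gates of the form $\mathbf 1[\sum\pm y_i\ge c]$. Its size counts inputs, gates and wires. We use the following known fact (see Hesse et al., 2002). Comparison and division with remainder of $n$-bit integers, and the sum and product of $n$ such integers, have threshold circuits of constant depth and size $n^{O(1)}$.

The same then holds for any constant number of rounds of polynomially many such operations. This includes lookup in a table with $n$ entries, and evaluation of a degree-$n$ polynomial modulo an $n$-bit prime.

**Lemma 4.** *Let $a\ge2$.*

*(i) Let $U$ be a power of two. On the reals $y\in[0,2^nU)$ at distance at least 2 from $U\mathbb Z$, the value $\lfloor y/U\rfloor$ is computed cleanly with width $O(a)$, $O(1+n/\log a)$ layers, and parameters $O(2^nU)$.*

*(ii) Suppose a threshold circuit of constant depth and size $S$ maps the digits of $O(1)$ integers in $[2^n]$ to the digits of integers in $[2^{n'}]$. If $a\ge S$, this map between integers is computed cleanly with width $O(a)$, $O(1+n/\log a)$ layers, and parameters $(S2^{n+n'})^{O(1)}$. If there are $O(1)$ output integers, it is also computed cleanly with width $O(1)$ and $S^{O(1)}$ layers.*

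**Mapping inputs to keys.** The next lemma needs no knowledge of the data.

**Lemma 5.** *For integers $V,a\ge2$, there is a random network of width $O(a)$ and $O(1+\log(\Delta V)/\log a)$ layers, with distribution depending only on $d_x,\Delta,V,a$, that reads its input through one integer linear form. For any $\Delta$-separated $\mathcal X$ with $|\mathcal X|\le V$, with probability at least $1-6/V$, it has parameters $(d_x\Delta V)^{O(1)}$ and cleanly computes an injection $z:\mathcal X\to[2V^3]$.*

**Encoding labels in cells.** Let $\varepsilon\le1/10$, let $V$ be large in terms of $\varepsilon$, and let $M\le V$ be the number of cells. Set
$$m=\lceil2\varepsilon^{-2}\ln V\rceil,\qquad R=C^mV^2,\qquad b=\lceil\log(mRV^3)\rceil\le(1+\varepsilon)m\log C.\tag{1}$$
Fix a prime $p\in(2^b,2^{b+1})$. Let $F_0,F_1,F_2$ be independent uniform polynomials of degree less than $m$ over $\mathbb F_p$, with values represented in $[p]$. For a key $z$ and a cell content $\nu\in[2^b]$, define
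$$\mathrm{cell}(z)=F_0(z)\bmod M,\qquad \mathrm{dec}(z,\nu)=\big((F_1(z)+\lfloor\nu/m\rfloor F_2(z))\bmod p\big)\bmod C.$$
A content $\nu$ is *good* for a cell if $\mathrm{dec}(z,\nu)$ is the correct label for every key $z$ assigned to that cell.

**Lemma 6.** *Fix $N\le(1-3\varepsilon)mM$ distinct labeled keys in $[2V^3]$. For each cell, fix an integer start value $0\le\nu_0\le2^b-mR$. With probability at least $1-3/V$, every cell receives at most $m$ keys and has a good content of the form $\nu_0+mi$ with $i\in[R]$.*

**Reducing the size of parameters.** In the rest of this section, $O(\cdot)$ may depend on $\varepsilon,\kappa,C$, except that $O(\varepsilon)$ hides a universal constant. Let $a=\lfloor w^{1/4}\rfloor$.

Call a network *light* if it has $O(1)$ layers, $O(a)$ inputs, outputs and neurons per layer, and integer parameters of size $(Qw)^{O(1)}$.

**Lemma 7.** *Let $Q$ be finite and $w$ large. On nonnegative inputs, any light network is reproduced by a $Q$-network with $O(1)$ layers and width at most $w$.*

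**Packing cells into weights.** It suffices to prove Theorem 1(a) with $1-O(\varepsilon)$ in place of $1-\varepsilon$. We may assume $Q\le d_1\cdots d_L$, since lowering $Q$ to this value does not change $\Phi_h$. Take $V=W^2$, so that $N\le\Phi_0\le V$ and $b=O(\log w)$. Put
$$A=2Q+1,\qquad k=\Big\lceil\frac b{\varepsilon\log A}\Big\rceil,\qquad t_\ell=\lfloor\log(\varepsilon d_\ell/4)\rfloor\ge(1-\varepsilon)\log d_\ell.$$
Note that $A^k\le A2^{b/\varepsilon}=(Qw)^{O(1)}$.

Each layer $\ell\in\{h,\dots,L-h\}$ receives $\lfloor(1-\varepsilon)d_\ell/k\rfloor$ *blocks* of $k$ *memory neurons*. Consider the $k$ weights $\omega_0,\dots,\omega_{k-1}$ from one block of layer $q-1$ to one memory neuron of layer $q$. They form a *word*, with value
$$\theta=\sum_{r\in[k]}(\omega_r+Q)A^r.$$
This can be any element of $[A^k]$. For $h<q\le L-h$, layer $q$ has at least $(1-O(\varepsilon))P_q/k$ words.

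Choose $L'=L-h+O(1)$ such that $\sum_{L-h<\ell\le L'}t_\ell\ge\log W+2b/\varepsilon$. Let
$$T_q=\sum_{q<\ell\le L'}t_\ell,\qquad B_q=\min\{\lfloor k\log A\rfloor,T_q\}.$$
Then $T_q\ge(1-\varepsilon)\sum_{\ell=q}^{L-h}\log d_\ell+2b/\varepsilon$. If $k>1$, then $k\log A<2b/\varepsilon\le T_q$. Whether or not $k>1$, we obtain $B_q\ge b/\varepsilon-1$ and
$$B_q\ge(1-O(\varepsilon))\,k\min\Big\{\log A,\ \sum_{\ell=q}^{L-h}\log d_\ell\Big\}.$$

In layer $q$ we use only values $\theta<2^{B_q}$. We divide their binary digits into $\lfloor B_q/(b+1)\rfloor$ cells of $b$ bits, each with a zero bit directly above it. The total number $M$ of cells satisfies $M\le V$ and
$$bM\ge(1-O(\varepsilon))\Phi_h.$$

By (1), the assumption $N\log C\le(1-O(\varepsilon))\Phi_h$ gives $N\le(1-3\varepsilon)mM$. Fix outcomes for which Lemmas 5 and 6 succeed, with start values $0$. Write a good content into each cell.

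**Selecting a word.** Fix an input. Its cell lies in a word $\theta$ that joins a *source block* in layer $q-1$ to a *receiver* in layer $q$.

A *register* is a nonnegative integer that the head computes from the key. Registers are copied through the body with weight 1. We use the following ones.

- The constant $\Gamma=A^{k+1}$.
- $D_{\ell,r}$ for $r\in[k]$. For $\ell=q-1$, it equals $\Gamma+A^r$. For $\ell=q$ and $r$ the receiver's position in its block, it equals $\Gamma+Q\sum_{r'\in[k]}A^{r'}$. Otherwise it is $0$.
- $I_{\ell,j,\beta}$ for $\beta\in\{0,1\}$. It equals $\Gamma$ if $\ell\in\{q-1,q\}$ and bit $j$ of the index of the selected block in layer $\ell$ differs from $\beta$. Otherwise it is $0$. The selected blocks are the source block and the receiver's block.

Consider the memory neuron in layer $\ell$ at position $r$ of block $i$, where $i$ has binary digits $i_j$. Its pre-activation is
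$$(\text{input from the memory neurons of layer }\ell-1)+D_{\ell,r}-\Gamma-\sum_jI_{\ell,j,i_j}.$$

We check the outputs layer by layer. Before layer $q-1$, all memory neurons output $0$. In layer $q-1$, the source block outputs $1,A,\dots,A^{k-1}$. In layer $q$, the receiver outputs $\theta$. The first term is always at most $QA^k$. Hence every other memory neuron has pre-activation at most $(Q+1)A^k-\Gamma\le0$, and outputs $0$.

**Extracting a cell.** Let $s^*$ be the position of the zero bit above the requested cell. Define $Z_s(y)=\mathrm{dist}(y,2^{s+1}\mathbb Z)$. Then $Z_s\circ Z_{s'}=Z_s$ for $s\le s'$. The zero bit gives $Z_{s^*}(\theta)=\theta\bmod2^{s^*}$. Moreover,
$$Z_s(y)=\sigma(y)+2\sum_{u=1}^{2^t-1}(-1)^u\sigma(y-u2^s)\qquad\text{for }0\le y\le2^{s+t}.\tag{2}$$

Let $s_\ell=\max\{s^*,B_q-\sum_{q<j\le\ell}t_j\}$. We add the registers $2^{s_\ell+j}$ for $j\in[t_\ell]$, and $E_\ell=\mathbf 1[\ell=q-1]\sum_{r\in[k]}A^r$. Starting from $y_h=0$, each layer $h<\ell\le L'$ uses (2) with $t=t_\ell$ to compute
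$$y_\ell=Z_{s_\ell}\big(y_{\ell-1}+(\text{sum of the memory outputs of layer }\ell-1)-E_{\ell-1}\big).$$

The quantity added to $y_{\ell-1}$ is $\theta$ for $\ell=q+1$ and zero otherwise. Since $s_{\ell-1}\le s_\ell+t_\ell$, the argument lies in the range required by (2). Since $B_q\le T_q$, we have $s_{L'}=s^*$, and so $y_{L'}=\theta\bmod2^{s^*}$.

Each offset $u2^{s_\ell}$ is a sum of registers. The factor 2 in (2) is realized by duplicating neurons. Thus this step uses only weights in $\{-1,0,1\}$, and at most $2^{t_\ell+1}\le\varepsilon d_\ell/2$ neurons in layer $\ell$.

**Decoding the label.** Collect $y_{L'}$ in one neuron, and let $B=\lfloor k\log A\rfloor$. Using registers $\mathbf 1[s\ne s^*]$, the tail computes
$$\sum_{s=0}^B\sigma\big(2^{B-s}y_{L'}-4^B\,\mathbf 1[s\ne s^*]\big)=2^{B-s^*}y_{L'}.$$
Call this $B$-bit integer $y$. Its top $b$ bits are the cell content $\nu$. Lemma 4(i), applied to $4y+2$ with $U=2^{B-b+2}$, extracts them in $O(1)$ layers.

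The key $z$ is also kept as a register. Lemma 4(ii) then computes $\mathrm{dec}(z,\nu)$, which is the label. The tail is light.

**Assembling the network.** There are $O(L\log w)$ registers. Each has $O(L\log w)$ bits and value $(Qw)^{O(1)}$. They are obtained from $z$ in a constant number of rounds:

1. Evaluate $\mathrm{cell}(z)$.
2. Find $q$ by comparing it with the cumulative cell counts of the layers.
3. Find the source block, the receiver and $s^*$ by division.
4. Form the register values by lookups, sums and comparisons.

The resulting circuit has size $O((L\log w)^{c_0})$ for a universal $c_0$. This is at most $a$ if $\delta<1/(4c_0)$ and $w$ is large. In particular, the registers fit in the remaining $\varepsilon d_\ell/2$ neurons of each body layer.

Write the integer linear form of Lemma 5 as $\sum_i2^iv_i^\top x$, with $O(\log w)$ vectors $v_i\in\{-1,0,1\}^{d_x}$. The first layer computes $\sigma(\pm v_i^\top x)$. By Lemmas 4 and 5, the rest of the head is light.

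Lemma 7 turns the head and the tail into $Q$-networks with $O(1)$ layers. None of the constants depends on $h$, so a large enough $h$ leaves room for both. Spare layers copy values, and spare neurons get zero weights. This proves Theorem 1(a). ∎

## 6 Conclusion

For wide and deep ReLU networks, the interpolation threshold is determined to first order by the widths and the precision. It is the same for all polynomially separated inputs. With real weights and equal widths, gradient descent reaches it from a designed random initialization. In contrast, continuous training from a single initialization needs order $Nd_x$ parameters to fit every separated dataset. Two questions remain open: whether a standard initialization can give sub-linear memorization, and what the exact threshold is when the depth is polynomial in the width.

## Appendix A. Proof of lemmas for Theorem 1

Let $\mathrm{step}(y)=\sigma(y+1)-\sigma(y)$. For $|y|\ge2$, it computes $\mathbf 1[y>0]$ cleanly. For integers, $\mathbf 1[y\ge y']=\mathrm{step}(4(y-y')+2)$. A value $y\ge0$ is copied cleanly as $\sigma(y+1)-1$.

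### A.1 Proof of Lemma 4

(i) We perform long division, finding up to $\lfloor\log a\rfloor$ bits per layer. Suppose the current remainder $y$ lies in $[0,2^{s+t}U)$. One layer evaluates $\mathrm{step}(y-u2^sU)$ for $1\le u<2^t$, and copies the remainder and the quotient found so far.

The sum of the steps is the next digit. The new remainder and quotient are therefore integer affine functions of this layer. The remainder does not change modulo $U$, so every step has an argument of absolute value at least 2.

(ii) Apply (i) to $4z+2$ with $U=4$, for each input $z$. Any integer function of a digit is an integer affine combination of the steps. Thus $O(n)$ more neurons per layer retain all input bits. We then simulate the circuit level by level, with one step per gate, and combine the output bits linearly.

For constant width, store the input bits and all gate values found so far as the digits of one integer $y<2^S$. Bit $i$ equals $\lfloor y/2^i\rfloor-2\lfloor y/2^{i+1}\rfloor$, so by (i) it can be read in $O(S)$ layers. To evaluate a gate, read its inputs one at a time into a running sum, compare, and add the resulting bit to $y$. A fixed offset keeps the sum positive. The outputs are assembled in the same way. ∎

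### A.2 Proof of Lemma 5

Let $n=\lceil3\log V\rceil$ and $Y=\lceil\Delta V\rceil$. Draw $v\sim\mathcal N(0,\Delta^2I)$ and, independently, $\beta$ uniform on $[Y,Y+1]$. Set
$$u(x)=v^\top x+\beta,\qquad z(x)=\lfloor2^nu(x)\rfloor-2^n\lfloor u(x)\rfloor\in[2^n].$$
We exclude the following events.

- Some $u(x)$ lies outside $(0,2Y+1)$, or $\|v\|_\infty>d_x\Delta V$. By Chebyshev's inequality, each has probability at most $1/V$.
- Some $2^nu(x)$ is within $V^{-2}$ of an integer. Its fractional part is uniform, so this has probability at most $2/V$.
- Two keys coincide. Then $v^\top(x-x')$ is within $2^{-n}$ of an integer. This variable is Gaussian with variance at least 1. Its density modulo 1 is at most $1.4$, since the integer translates of a unimodal density sum to at most 1 plus its maximum. A union bound gives probability at most $(V^2/2)\cdot3\cdot2^{-n}\le2/V$.

Let $U$ be the least power of two with $U\ge(d_x+3)V^2$. The number $y=2^nUu(x)$ is at distance at least $d_x+3$ from $U\mathbb Z$. Rounding its coefficients to integers changes it by at most $d_x$. Hence $z(x)=\lfloor y/U\rfloor-2^n\lfloor y/(2^nU)\rfloor$ still holds, and Lemma 4(i) computes both terms. ∎

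### A.3 Proof of Lemma 6

The values of $F_0$ at distinct keys are $m$-wise independent and uniform. A key falls in a given cell with probability $\pi\le1/M+1/p\le(1+\varepsilon)/M$. Thus $N\pi\le(1-2\varepsilon)m$.

Let $j=\lceil\varepsilon m\rceil$. Apply Markov's inequality to the number of $j$-sets of keys in the cell. The cell receives more than $m$ keys with probability at most
$$\frac{\binom Nj\pi^j}{\binom{m+1}j}\le\Big(\frac{1-2\varepsilon}{1-\varepsilon}\Big)^j\le e^{-\varepsilon^2m}\le V^{-2}.$$

Now condition on $F_0$, and take a cell with at most $m$ keys. The restrictions of $F_1$ and $F_2$ to these keys are independent uniform vectors. The $R$ candidates $\nu$ have distinct values $\lfloor\nu/m\rfloor<p$. The restrictions of $F_1+\lfloor\nu/m\rfloor F_2$ are therefore uniform and pairwise independent.

Each candidate is good with probability at least $(\lfloor p/C\rfloor/p)^m\ge C^{-m}/2$. By Chebyshev's inequality, none is good with probability at most $2C^m/R=2V^{-2}$. A union bound over the $M\le V$ cells finishes the proof. ∎

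### A.4 Proof of Lemma 7

Keep $a$ copies of every input and neuron, and of a neuron with constant output 1. Any integer weight of absolute value at most $G=Qa$ can then be split among the copies.

All parameters of the light network are below $G^c$ in absolute value, for some $c=O(1)$. Before each affine map, insert $c$ layers that compute $y,Gy,\dots,G^{c-1}y$ for every current value $y$, including the constant. These values are nonnegative, so $\sigma$ preserves them. Then apply the affine map by expanding its parameters in base $G$. The width is $O(a^2)\le w$. ∎

## Appendix B. Proof of Theorem 1(b)

We use Lemma 1 of Bartlett et al. (1998). For $n\le r$, any $r$ polynomials $p_i$ of degree at most $D$ in $n$ variables give at most $2(2erD/n)^n$ vectors $(\mathbf 1[p_i>0])_i$.

Write $\Phi=\Phi_0$, and note that $W\le\Phi$. Removing inputs cannot decrease the fraction of memorizable labelings. We may therefore take $N=\lceil(1+\varepsilon)\Phi/\log C\rceil$. Let $N'=\max\{N,W\}\le3\Phi$.

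The layers with $\log(2Q+1)\le\sum_{k\ge\ell}\log d_k$ form an initial segment $1,\dots,s$. We enumerate their parameters. If $s=L$, this gives at most $2^\Phi$ networks, and we are done.

Otherwise, fix these parameters and let $U_k=\sum_{s<\ell\le k}P_\ell$. Given the activation patterns of the earlier layers on all inputs, the $Nd_k$ pre-activations of layer $k$ are polynomials of degree at most $L+1$ in $U_k$ variables. Pad this list to $N'd_k$ polynomials. They have at most
$$\big(4eN'd_k(L+1)/U_k\big)^{U_k}$$
sign patterns. Comparisons of the output with $\frac12,\dots,C-\frac32$ obey the same bound, with $U_{L+1}=U_L$ and $d_{L+1}=C$.

The enumeration and the factors $d_k^{U_k}$ for $k\le L$ multiply to exactly $2^\Phi$. Also, $\bar U:=\sum_{k=s+1}^{L+1}U_k\le2\Phi/\log w$. By concavity of the logarithm, the number of memorizable labelings has logarithm at most
$$\Phi+\bar U\log\frac{12eC(L+1)^2\Phi}{\bar U}\le\Phi+\frac{2\Phi}{\log w}\log\big(6eC(L+1)^2\log w\big).$$
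For $\delta\le\varepsilon/10$ and large $w$, this is at most $(1+\varepsilon/2)\Phi$. Dividing the count by $C^N\ge2^{(1+\varepsilon)\Phi}$ proves the claim. ∎

## Appendix C. Proof of Theorem 2

We turn each cell into a counter that advances whenever one of its samples is misclassified. We then build a network whose gradient performs these increments.

As before, it suffices to take $\varepsilon\le1/10$ and lose a factor $1-O(\varepsilon)$. We identify the labels $-1,+1$ with $0,1$.

### C.1 Cells as counters

Use (1) with $C=2$ and $V=(wL)^3$. Set
$$k=\lfloor(1-\varepsilon)w\rfloor,\quad t=\lfloor\log(\varepsilon w/4)\rfloor,\quad\tau=\lceil b/t\rceil,\quad J=\lfloor(1-\varepsilon)L/\tau\rfloor.$$
For large $c$, we have $\tau,J\ge1/\varepsilon$.

Number the body layers $0,\dots,J\tau$, and give each of them $k$ memory neurons, indexed $1,\dots,k$. *Stage* $\alpha\in[J]$ consists of layers $\alpha\tau+1,\dots,(\alpha+1)\tau$. The weight from memory neuron $i$ of layer $q-1$ to memory neuron $j$ of layer $q$ is $(\theta_{qij}-\frac12)/H$. The large number $H$ is chosen last.

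The unordered pairs $\{\beta,(\beta+\beta')\bmod J\}$, for $\beta\in[J]$ and $1\le\beta'\le\lfloor(J-1)/2\rfloor$, are distinct. A *cell* is a tuple $(q,e,i,j)$ in which $q$ lies in the earlier stage of such a pair, and $e$ is the last layer of the later stage. Its *offset* and *content* are
$$P=(e-q-1)t,\qquad\nu=\lfloor2^{P+b}\theta_{qij}\rfloor\bmod2^b.$$

Offsets within one weight differ by at least $\tau t\ge b$, so cells occupy disjoint bits. Their number is $M=k^2\tau J\lfloor(J-1)/2\rfloor\le V$. A number in $[M]$ is converted to its tuple by $O(1)$ arithmetic operations.

Since $m\ge(\tau-1)t/(1+\varepsilon)$, we have
$$(1-3\varepsilon)mM\ge\big(\tfrac12-O(\varepsilon)\big)w^2L^2\log w.$$
Thus Lemma 6 applies to the datasets in question.

**Initialization.** Draw the network of Lemma 5 and the polynomials $F_0,F_1,F_2$. Independently, let $\theta_{qij}=\frac12+\xi_{qij}/V$, with independent standard Gaussians $\xi_{qij}$. Put $B=Lt+b$ and $\gamma=2^{-B}V^{-3}$.

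There are at most $V$ values $\theta_{qij}$, and each has density at most $V$. With probability at least $1-7/V$:

- every $\theta_{qij}$ lies in $(0,1)$;
- every $\theta_{qij}$ is at distance at least $\gamma$ from $2^{-B}\mathbb Z$;
- every initial content is at most $2^b-mR$.

Call $\theta$ *admissible* if the first two properties hold. We assume all three properties and the conclusions of Lemmas 5 and 6. The total failure probability is at most $16/V\le1/(wL)$.

**The counter process.** For each sample in the current batch whose label differs from $\mathrm{dec}(z,\nu)$, add $2^{-P-b}$ to the value $\theta_{qij}$ of its cell.

The decoder depends on $\nu$ only through $\lfloor\nu/m\rfloor$. By Lemma 6, each cell therefore has a run of $m$ consecutive good contents whose last element lies in $[\nu_0,\nu_0+mR)$. One batch adds at most $m$ to the content, so it cannot jump over this run. A cell with good content never changes.

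Hence no cell overflows, no cell disturbs another, and $\theta$ remains admissible. A content that is not good increases during the next epoch. After $T=mR=(wL)^{O(\varepsilon^{-2})}$ epochs, every content is good.

### C.2 The ideal network

For admissible $\theta$, we now define an *ideal network*. The head computes the key $z$ and its cell $(q,e,i,j)$. It supplies the registers $z+1,q,e,i,i^2,j,j^2$ three layers before layer $0$, and they are copied onward. Unused neurons have zero weights and bias $-1$.

**Gates.** Let $E$ be a conjunction of $O(1)$ integer inequalities $n\le n'$. For each inequality, place an *inhibitor* $\sigma(2(n-n')-1)$ in the preceding layer. We write $\langle E\rangle y$ for the neuron
$$\sigma\big(y-\Gamma\cdot(\text{sum of these inhibitors})\big),$$
where $\Gamma$ exceeds every possible value of $y$ by at least 1.

If $E$ holds, all the inhibitors are inactive. If $E$ fails, the gated neuron is inactive. So an inhibitor and the neuron it gates are never both active.

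**Memory neurons.** Layer $\ell-1$ contains six *drivers*. Three hold $1,i,i^2$ gated by $q=\ell+1$, and three hold $1,j,j^2$ gated by $q=\ell$.

Let $\mu_{\ell,u}$ denote the output of memory neuron $u$ in layer $\ell$. Its pre-activation is the following affine function of layer $\ell-1$:
$$-1+(H+1)\mathbf 1[q=\ell+1]\big(1-2(u-i)^2\big)+\mathbf 1[q=\ell]\big(\tfrac32-2(u-j)^2\big)+\sum_v\frac{\theta_{\ell vu}-\frac12}H\mu_{\ell-1,v}.$$
For $\ell=0$, the last sum is empty.

Exactly two memory neurons are active. The *source* outputs $\mu_{q-1,i}=H$, and the *receiver* outputs $\mu_{q,j}=\theta_{qij}$. All others have pre-activation at most $-\frac12$.

**Two channels.** Layer $\ell\ge1$ has a *collector*
$$o_\ell=\langle\ell=q+1\rangle\sum_u\mu_{\ell-1,u},$$
for which we take $\Gamma=4H$. All other gates use a value of $\Gamma$ independent of $H$.

Let $E_\ell$ be the condition $q+1<\ell\le e$. Starting from $r_0=g_0=0$, define the affine read-outs
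$$r_\ell=o_\ell+2^t\langle E_\ell\rangle r_{\ell-1}-\sum_{u=1}^{2^t-1}\langle E_\ell\rangle\,\mathrm{step}\big(\tfrac2\gamma(2^tr_{\ell-1}-u)\big)+\langle\ell>e\rangle r_{\ell-1},$$
$$g_\ell=o_\ell+2^{-t}\langle E_\ell\rangle g_{\ell-1}+\langle\ell>e\rangle g_{\ell-1}.$$
Here both neurons of each step are gated.

Admissibility makes the steps exact. At the end of the body, $r$ is the fractional part of $2^P\theta_{qij}$, and $g=2^{-P}\theta_{qij}$. Each body layer uses $k+2^{t+1}+O(1)\le w$ neurons.

**The tail.** After scaling $r$ by a large power of two, Lemma 4 computes $\nu=\lfloor2^br\rfloor$ and then $s=\mathrm{dec}(z,\nu)$. Meanwhile, $g$ is copied. The output is $f=(\ln H)F$, where
$$F=\langle s=1\rangle(3-g)-\langle s=0\rangle(3-g).$$
Thus $|F|\ge2$, and the sign of $F$ is $2s-1$.

**Depth.** The circuits in the head and the tail have size $S=b^{O(1)}$, and $b=O_\varepsilon(\log(wL))$. If $w$ exceeds a large constant times $S$, these parts need $O(1+(b+\log\Delta)/\log w)$ layers.

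Otherwise $b=O_\varepsilon(\log L)$. The constant-width case of Lemma 4(ii) then gives $O_\varepsilon((\log L)^{O(1)})+O(\log\Delta/\log w)$ layers.

For large $c$, both counts are at most $\varepsilon L/2$. We pad the head to reach depth $L$.

**Gradients.** For a neuron $v$, let $\partial_vF$ be the derivative of $F$ with respect to its pre-activation. It is a sum of weight products over the paths of active neurons from $v$ to the output. For $v$ in layer $q$, we claim that
$$\partial_vF=\begin{cases}-(2s-1)2^{-P}&\text{if }v\text{ is the receiver},\\0&\text{otherwise.}\end{cases}\tag{3}$$

Apart from the receiver, the only active neurons in layer $q$ are registers and inhibitors. Every path of nonzero weights from them to the output passes through a later driver, or through an inhibitor and a neuron it gates. Later drivers are inactive, so no such path is active.

The channel $r$ also reaches the output only through inhibitors. This leaves the path from the receiver through the collector and the channel $g$, which gives (3).

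### C.3 Gradient descent follows the counters

From now on, $O(\cdot)$ may depend on $\varepsilon,d_x,w,L,\Delta$. It does not depend on $H$, on the data, or on the random choices within the event fixed above.

In the ideal network, all hidden pre-activations are bounded away from zero. All parameters of $F$ are $O(1)$, except for weights of order $H$ from source drivers to memory neurons, and from inhibitors to collectors. We call these weights *large*.

We compare an actual network with an ideal one, dividing both output layers by $\ln H$. Let $\rho_1$ be $H$ times the largest difference among weights leaving memory neurons. Let $\rho_2$ be the largest difference among all other parameters.

**Lemma 8.** *There is $\rho_0\in(0,1)$, independent of $H$, such that the following holds on every sample if $H$ is large and $\rho_1,\rho_2\le\rho_0$.*

*(i) All pre-activations have their ideal signs and are bounded away from zero, and $F$ is within 1 of its ideal value. The source outputs $H(1+O(\rho_2))$, and every other neuron outputs $O(1)$.*

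*(ii) Every $\partial_vF$ is $O(H)$. From layer $q$ on, it is $O(1)$ and is within $O(\rho_2+1/H)$ of its ideal value.*

*Proof.* (i) We argue by induction over the layers. An inactive neuron outputs exactly zero, so a large weight matters in only two cases.

First, the active drivers of layer $q-2$ give memory neuron $u$ of layer $q-1$ the pre-activation $(H+1)(1-2(u-i)^2+O(\rho_2))-1$. This has the ideal sign, and it gives the stated output of the source.

Second, an active inhibitor contributes at most $-3H$ to its collector. The other inputs of that collector total at most $2H$, so it stays inactive.

Up to layer $q-1$, no memory neuron has sent a signal, so all other errors are $O(\rho_2)$. In layer $q$, the source adds an error $O(\rho_1+\rho_2)$ to each neuron other than the collector. Later errors, outside inhibited collectors, remain $O(\rho_1+\rho_2)$. A small $\rho_0$ keeps them below half the ideal margins.

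(ii) An active path contains at most one large weight, namely one entering the source. Active paths starting in layer $q$ or later contain none. Their weights differ from the ideal ones by at most $\rho_2+\rho_1/H$. The number of paths is $O(1)$. ∎

Initialize the network to be the ideal network for the initial $\theta$, and set
$$\eta=\frac{2^{-b}}{H^2\ln H}.$$
We compare gradient descent with the ideal network driven by the counter process.

Suppose $\rho_1,\rho_2\le\rho_0$ before a batch. By Lemma 8(i), both networks make the same predictions, and $|f|\ge\ln H$. A sample with label $y$ changes the weight from $v'$ to a hidden neuron $v$ by
$$2^{-b}H^{-2}\,\lambda\,y\cdot(\text{output of }v')\cdot\partial_vF,\qquad\lambda=\mathbf 1[\text{mistake}]+O(1/H).$$
This holds for either loss. It also covers biases and input weights, with the output of $v'$ replaced by 1 or by an input coordinate. The normalized output layer changes by $O(H^{-2})$.

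Lemma 8 now gives the following.

- A parameter not leaving a memory neuron changes by $O(1/H)$.
- A weight leaving an inactive memory neuron does not change.
- A weight leaving the receiver changes by $O(H^{-2})$.
- By (3), $H$ times the change of the weight from the source to $v$ equals
$$2^{-P-b}\,\mathbf 1[\text{mistake and }v\text{ is the receiver}]+O(\rho_2+1/H).$$

The last item uses that $y=-(2s-1)$ on a mistake. Its main term is exactly the increment of the counter process.

Each sample gradient therefore increases $\rho_2$ by $O(1/H)$, and $\rho_1$ by $O(\rho_2+1/H)$. There are at most $VT$ sample gradients in $T$ epochs. By induction,
$$\rho_2=O(VT/H),\qquad\rho_1=O(V^2T^2/H).$$
For large enough $H$, chosen independently of the data, both remain below $\rho_0$ throughout training.

After $T$ epochs, the actual network makes the same predictions as the counter process, and these are all correct. ∎

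## Appendix D. Proof of Theorem 3

Let $n=N/2$ and $s=\lfloor W/(d_x-1)\rfloor+1$. We may assume $s\le n$, since otherwise the claim is empty.

Take a maximal set of points at mutual distance at least $2/\Delta$ in the ball of radius $\frac12$. By comparing volumes, it has at least $(\Delta/4)^{d_x}$ points. Choose $c_1,\dots,c_n$ among them.

For unit vectors $u_1,\dots,u_n$, consider the dataset
$$\Big(c_i+\frac{u_i}{2\Delta},\,+1\Big),\qquad\Big(c_i-\frac{u_i}{2\Delta},\,-1\Big),\qquad i=1,\dots,n.$$
It is $\Delta$-separated for every choice of the $u_i$.

Let $\mathcal S$ be the unit sphere in the space of polynomials $p:\mathbb R\to\mathbb R^{d_x-1}$ of degree less than $s$. This space has dimension $s(d_x-1)\ge W+1$.

For $p\in\mathcal S$, at most $s-1$ of the vectors $p(1),\dots,p(n)$ vanish. The $s$-th smallest of their norms, $\mu(p)$, is therefore positive. It is also continuous and even in $p$. Define
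$$v_i(p)=\frac{p(i)}{\max\{\|p(i)\|_2,\mu(p)\}},\qquad u_i(p)=\Big(v_i(p),\sqrt{1-\|v_i(p)\|_2^2}\Big).$$

Training on the resulting dataset gives a continuous map $\mathcal S\to\mathbb R^W$. By the Borsuk–Ulam theorem, some $p$ and $-p$ give the same parameters, and hence the same classifier.

At least $n-s+1$ indices satisfy $\|v_i(p)\|_2=1$. For each of them, $u_i(-p)=-u_i(p)$. The two datasets then contain the same two points near $c_i$, with opposite labels.

The common classifier thus makes at least $2(n-s+1)$ errors on the two datasets together. On one of them, it makes at least $n-s+1\ge N/2-W/(d_x-1)$ errors. ∎
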